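\documentclass[aps,pre,onecolumn]{revtex4}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\Pb}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\cD}{{\cal D}}
\newcommand{\cE}{{\cal E}}
\newcommand{\ep}{\epsilon}
\newcommand{\pf}{\noindent{\em Proof.} }
\newcommand{\done}{\hfill$\square$\medskip}

\begin{document}

\title{The glass phase of maximal quadratic multi-index matching problems with site disorder}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study maximal matching of $m\ge3$ sets of $N$ points, drawn independently and uniformly from a ball or cube in $d$ dimensions, when the value of a match is the sum of its squared pairwise distances. We prove that the optimum falls short of the centre of mass bound by an amount of exact order $N^{1-2(m-1)/d}$. At inverse temperature $bN^{2(m-1)/d}$ the system is a liquid for small $b$ and breaks replica symmetry for large $b$. If $d\le2(m-2)$, which includes tripartite matching on the interval and the disc, it freezes at finite $b$: the entropy density vanishes and the overlap distribution has an atom at one. The same method proves low temperature freezing of the random link model with exponential costs for every $m\ge3$.
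\end{abstract}
\maketitle

\section{Introduction}

In an $m$-partite matching problem, $m$ sets of $N$ objects are arranged into $N$ matches, each with one object from every set, so as to optimize a sum of costs. With independent costs (link disorder) the case $m=2$ is replica symmetric and exactly solved \cite{mp,aldous}. For $m\ge3$, Martin, M\'ezard and Rivoire \cite{mmr} predicted by the cavity method that the system freezes at a positive temperature into a few isolated configurations. The order of the ground state energy was established by Frankston, Kahn, Narayanan and Park \cite{fknp}.

In geometric problems the objects are random points (site disorder), and the $N^m$ costs are functions of only $mN$ independent positions. Dean and Lancaster \cite{dl} computed the thermodynamics of such models at fixed temperature and asked whether their maximal versions share the glass phase of the link model. They found no transition. They also noticed that for quadratic costs the zero temperature equations fix only the centre of mass of each match. The same degeneracy is familiar in optimal transport with repulsive harmonic cost \cite{dgn}.

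In this paper we show that the degeneracy hides a glass phase. For uniform points in a ball or cube and the quadratic cost, it is lifted at temperatures of order $N^{-2(m-1)/d}$, which a fixed temperature analysis does not resolve. On this scale we prove replica symmetry breaking for all $m\ge3$ and $d\ge1$, and complete freezing when $d\le2(m-2)$. The latter range contains the quadratic examples of \cite{dl} on the interval and the disc.

The finite temperature argument compares two facts. Moving one site gives an identity of Ghirlanda--Guerra type \cite{gg}, which limits the mean difference between two replicas. Integration by parts has been used to prove localization in Gaussian models in a similar way \cite{loc}. A counting argument then shows that small rearrangements require large changes in the centres of mass. This is the mechanism behind locked constraint problems \cite{locked} and the frozen solutions of the symmetric perceptron \cite{perc}. Number partitioning \cite{npp} is an earlier site disordered problem with random energy behaviour, on an exponentially small energy scale.

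The harder part is the order of the ground state energy. The methods of \cite{jkv,fknp} rely on independent links. The closest result we know of for site disorder is the random Hall--Paige theorem of M\"uyesser and Pokrovskiy \cite{hp}. It partitions random subsets of a group of order $n$ into zero-sum triples at densities above $n^{-1/10^{100}}$, whereas our scale for $m=3$ corresponds to density $n^{-1/2}$. Like them we use absorption \cite{rrs}, but our absorbers rearrange globally and are obtained from an entropy inequality.

\section{Model and general results}

Fix $m\ge3$ and $d\ge1$, and let $\cD\subset\R^d$ be a ball or cube of unit volume centred at the origin. Each of $m$ classes consists of $N$ independent uniform points of $\cD$. We write $r_v$ for the position of the point $v$, and $\sigma(U)=\sum_{v\in U}r_v$. A {\em match} $e$ has one point in each class, and its value is the sum of $|r_v-r_w|^2$ over its unordered pairs. Put
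\begin{equation}
t=\frac1N\sum_v r_v,\qquad \ep=N^{-(m-1)/d},\qquad u_e=\frac{\sigma(e)-t}{\ep}.
\end{equation}
The total value of a perfect matching $M$ is
\begin{equation}
H(M)=m\sum_v|r_v|^2-N|t|^2-\ep^2\cE(M),\qquad \cE(M)=\sum_{e\in M}|u_e|^2 .
\end{equation}
The first two terms do not depend on $M$ and form the centre of mass bound. For $m=3$ they give the values per match found in \cite{dl}, namely $3/4$ on the interval and $9/2\pi$ on the disc. Maximizing $H$ means minimizing $\cE$, and we write $\cE_0=\min\cE$.

At inverse temperature $b/\ep^2$ the Gibbs weight is $e^{-b\cE(M)}/Z(b)$. We denote the Gibbs average by $\langle\cdot\rangle$ and the Gibbs entropy by $Ns_N(b)$. Replicas $M^1,M^2,\dots$ are independent Gibbs samples for the same sites, and $D_{ij}=|M^i\setminus M^j|/N$ is one minus their overlap. The probability $\Pb$ covers both sites and replicas. ``Whp'' means with probability tending to one as $N\to\infty$, with $b$ fixed. The positive constants $c,C$ depend only on $m$ and $\cD$, and may change from line to line.

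\begin{theorem}\label{t1}
There are constants $c_0,C_0>0$ such that whp $c_0N\le\cE_0\le C_0N$.
\end{theorem}

\begin{theorem}\label{t2}
{\rm(a)} If $0<b\le1/2$, then whp $|s_N(b)-\frac d2\ln\frac1b|\le C$ and $1-D_{12}\le C/\ln\frac1b$.

{\rm(b)} There are $b_0,D_0>0$ such that for every $b\ge b_0$
\begin{equation}
\limsup_N\E\langle D_{12}\rangle\le\frac Cb,\qquad
\liminf_N\Pb\big(D_{12}\le D_0/2,\ D_{13}\ge D_0\big)\ge\frac cb .
\end{equation}
\end{theorem}

The last inequality says that the overlap fails to concentrate within a single sample, so replica symmetry is broken.

\begin{theorem}\label{t3}
Suppose that $d\le2(m-2)$. Then $b_0$ can be chosen so that, for every $b\ge b_0$, $s_N(b)\to0$ in probability and, for every $\zeta>0$,
\begin{equation}
\limsup_N\Pb(D_{12}\ge\zeta)\le\frac Cb,\qquad
\liminf_N\Pb\big(D_{12}<\zeta,\ D_{13}\ge D_0\big)\ge\frac cb ,
\end{equation}
with constants independent of $\zeta$.
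\end{theorem}

It is convenient to work with the free energy measured from the ground state, $\Delta(b)=N^{-1}[\ln Z(b)+b\cE_0]$. This function is nonnegative, nonincreasing and convex, and $s_N=\Delta-b\Delta'$. Hence
\begin{equation}\label{sd}
\Delta(b)\le s_N(b)\le2\Delta(b/2)-\Delta(b).
\end{equation}
For $d\le2(m-2)$, any limit of $\Delta$ is therefore positive at small $b$ and zero at large $b$, and cannot be analytic.

For comparison we also treat link disorder.

\begin{theorem}\label{t4}
Let $m\ge3$ and $\cE(M)=\sum_{e\in M}\ell_e$, where the $\ell_e$ are independent exponential variables of mean $N^{m-1}$. For $b\ge2$ we have $\Pb(M^1\ne M^2)\le Cb^{-2/3}$ for all $N$, while $\liminf_N\E\langle D_{12}\rangle\ge c/b$.
\end{theorem}

The upper bound in Theorem \ref{t1} is proved in Sec.~\ref{zero}, independently of Sec.~\ref{finite}. We first derive everything else from it.

\section{Finite temperature results}\label{finite}

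\subsection{Counting low energy matchings}

Let $Z_k(\theta)$ be the sum of $\exp(-\theta\sum|u_e|^2)$ over all families of $k$ disjoint matches. To remove the dependence on $t$, replace it by the nearest point of a deterministic net of mesh $\ep/N^2$ in $m\cD$, and sum over the polynomially many net points. For a fixed net point, the sums of disjoint matches are independent and have density at most one. There are at most $N^{mk}/k!$ families, and $N^m\ep^d=N$. Thus, for fixed $\theta>0$ and large $N$,
\begin{equation}\label{first}
\E Z_k(\theta)\le N^C\big(C\theta^{-d/2}N/k\big)^k .
\end{equation}
For a large constant $\theta$ this gives $e^{-\theta\cE_0}\le Z(\theta)\le e^{-N}$ whp, which is the lower bound in Theorem \ref{t1}.

With $\theta=\min(1,b/2)$ we have $\langle e^{\theta\cE}\rangle\le Z(\theta)/Z(2\theta)\le Z(\theta)e^{2\theta\cE_0}$. By Eq.~(\ref{first}) there is therefore an $A$, independent of $b$ for $b\ge2$, such that
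\begin{equation}\label{low}
\Pb\big(\cE_0\le2C_0N,\ \cE(M^1)>AN\big)\le e^{-N}.
\end{equation}
Call $M$ {\em low} if $\cE(M)\le AN$. All the observables below are polynomially bounded, so on $\{\cE_0\le2C_0N\}$ we may assume that all replicas are low. We write $u_v^i$ for $u_e$, where $e$ is the match of $M^i$ containing $v$, and we set $\kappa=(m-2)/2d$.

\begin{lemma}\label{gap}
For fixed $A,\zeta>0$, whp every pair of low matchings with $D_{12}\ge\zeta$ satisfies
\[
\frac1{mN}\sum_v|u^1_v-u^2_v|\ge cD_{12}^{1-\kappa}.
\]
The constant $c$ does not depend on $A$ or $\zeta$.
\end{lemma}

\pf Fix $k=ND_{12}\ge\zeta N$ and a net point in place of $t$. Put $\theta=\zeta/A$. The $2k$ matches in the symmetric difference are the nodes of a bipartite multigraph whose links are the shared points. Each component has $j\ge2$ matches from each matching, and there are at most $\binom Nj^m j!^{2(m-1)}\le N^{mj}j^{(m-2)j}$ possible components of this size.

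For each possible component choose a spanning tree, delete one leaf, and choose a remaining root in $M^1$. Give the component the weight
\[
\exp\Big(-\theta|u_{\rm root}|^2-\lambda^{-1}\sum|u_e-u_{e'}|\Big),
\]
where the sum is over the $2j-2$ remaining tree links. List the $2j-1$ remaining matches by decreasing tree distance from the deleted leaf. Each contains a point not in the earlier ones, so their sums have joint density at most one. Integrating along the tree, the expected total weight of components of size $j$ is
\[
a_j\le C_{\theta,\lambda}N^{m-1}\big[C\lambda^{2d}(j/N)^{m-2}\big]^j .
\]
Choose $\lambda=c(k/N)^{-\kappa}$ so that the bracket equals $e^{-5}(j/k)^{m-2}$. For $2\le j\le k$ we have
\[
N^{m-1}(j/k)^{(m-2)j}\le N^{m-1}(j/k)^{2(m-2)}=O(j^{2m}),
\]
because $m\ge3$. The expected total weight of collections of disjoint components whose sizes add to $k$ is thus at most $e^{-4k}\exp(\sum_{j\le k}e^{4j}a_j)=O(e^{-4k})$.

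A low pair with $\sum_v|u^1_v-u^2_v|\le\lambda k$ contributes at least $e^{-2k-1}$. Markov's inequality, summed over $k$ and the net, shows that whp there is no such pair. \done

\subsection{Moving one site}

We need two cutoffs. Let $\chi$ be a smooth function with values in $[0,1]$, supported in the interior of $\cD$, and write $[F_v]=(mN)^{-1}\sum_v\chi(r_v)F_v$. Let $\psi\in[0,1]$ be a fixed Lipschitz function of $\cE_0/N$ and $\Delta(b')$, for some $b'>0$, which vanishes when $\cE_0\ge2C_0N$.

\begin{lemma}\label{ibp}
Let $\phi:\R^d\to\R^d$ be Lipschitz and let $f$ be a bounded function of $D_{12}$. With $\Gamma_{1i}=[\phi(u^1_v)\cdot(u^1_v-u^i_v)]$,
\begin{equation}\label{gg}
\E\,\psi\big\langle f\,[\,{\rm div}\,\phi(u^1_v)]\big\rangle
=2b\,\E\,\psi\big\langle f\,(2\Gamma_{13}-\Gamma_{12})\big\rangle+o(1).
\end{equation}
\end{lemma}

\pf Since $\sum_{e\in M}u_e=0$, we have $\ep\nabla_v\cE(M^i)=2u^i_v$. Hence
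\[
\ep\,{\rm div}_v\langle f\phi(u^1_v)\rangle=(1-N^{-1})\langle f\,{\rm div}\,\phi(u^1_v)\rangle
-2b\langle f\phi(u^1_v)\cdot(u^1_v+u^2_v-2u^3_v)\rangle .
\]
Multiply by $\psi\chi(r_v)$, integrate by parts in $r_v$, and average over $v$. The derivative of $\chi$ contributes $O(\ep)$. Almost everywhere, $\ep|\nabla_v\psi|=O(1/N)(|u_v^*|+\langle|u_v|\rangle_{b'})$, where $u^*$ refers to the ground state. By the Cauchy--Schwarz inequality and Eq.~(\ref{low}), this term contributes $O(1/N)$. \done

For $f=1$ the identity becomes
\begin{equation}\label{equi}
\E\,\psi\langle[\,{\rm div}\,\phi(u^1_v)]\rangle
=b\,\E\,\psi\big\langle[(\phi(u^1_v)-\phi(u^2_v))\cdot(u^1_v-u^2_v)]\big\rangle+o(1).
\end{equation}
Write $x_v=|u^1_v-u^2_v|$. The choice $\phi(u)=u$ gives an equipartition law,
\begin{equation}\label{m2}
\E\,\psi\langle[x_v^2]\rangle=(d/b)\,\E\,\psi[1]+o(1).
\end{equation}
Next take $\phi(u)=h(u)u$ with $h(u)=\min(|u|,R)^2$. Then ${\rm div}\,\phi\le(d+2)|u|^2$, and
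\[
(hu-h'u')\cdot(u-u')=\tfrac12(h+h')|u-u'|^2+\tfrac12(h-h')(|u|^2-|u'|^2)\ge\tfrac18\min(|u-u'|,R)^4 .
\]
For $b\ge2$ and every fixed $R$ it follows that
\begin{equation}\label{m4}
\E\,\psi\langle[\min(x_v,R)^4]\rangle\le(C/b)\,\E\psi+o(1).
\end{equation}

These bounds are to be compared with Lemma \ref{gap}. For a low pair the average of $x_v^2$ is at most $4A$. Given $\zeta$, we can therefore take $R$ so large, and the volume of $\{\chi<1\}\cap\cD$ so small, that the lemma gives $[\min(x_v,R)]\ge\frac c2D_{12}^{1-\kappa}$. At most a fraction $D_{12}$ of the $x_v$ are nonzero. By H\"older's inequality, whp all low pairs with $D_{12}\ge\zeta$ satisfy
\begin{equation}\label{hold}
[\min(x_v,R)^p]\ge cD_{12}^{1-p\kappa},\qquad p=2,4 .
\end{equation}

\subsection{The glass and the liquid}

\noindent{\em Proof of Theorem \ref{t2}(b).} Let $\psi$ depend only on $\cE_0/N$ and equal one when $\cE_0\le C_0N$, so that $\E\psi\to1$. Equations (\ref{m2}) and (\ref{hold}) give $\E\langle D_{12}^{1-2\kappa};D_{12}\ge\zeta\rangle\le C/b+o(1)$. Since $\zeta$ is arbitrary,
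\begin{equation}\label{small}
\limsup_N\E\langle D_{12};D_{12}\le y\rangle\le Cy^{2\kappa}/b\qquad(0<y\le1).
\end{equation}
The case $y=1$ is the first assertion.

For the second, let $f$ be any indicator with $\liminf\E\langle f\rangle\ge1/2$, and let $\phi$ be the projection onto the ball of radius $2\sqrt A$. In a low matching at least three quarters of the $u_v$ lie in this ball. Hence $[\,{\rm div}\,\phi]\ge d/2$ whp when $\chi$ is close to one. Also $\langle f\Gamma_{12}\rangle\ge0$, by the symmetry of $f$ and the monotonicity of $\phi$. Equation (\ref{gg}) now gives
\[
\E\,\psi\langle f\Gamma_{13}\rangle\ge d/16b-o(1).
\]
We have $|\Gamma_{13}|\le2\sqrt A\,\big(D_{13}\,[|u^1_v-u^3_v|^2]\big)^{1/2}$. By Cauchy--Schwarz and Eqs.~(\ref{m2}) and (\ref{small}), the event $D_{13}<D_0$ contributes at most $CD_0^\kappa/b+o(1)$. Choose the constant $D_0$ so that $CD_0^\kappa\le d/32$. As $|\Gamma_{13}|\le4A$ for low pairs, we obtain
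\begin{equation}\label{three}
\liminf_N\E\langle f;\,D_{13}\ge D_0\rangle\ge c/b .
\end{equation}
For large $b$, the first assertion allows the choice $f={\bf 1}\{D_{12}\le D_0/2\}$. \done

\noindent{\em Proof of Theorem \ref{t3}.} The hypothesis means that $4\kappa\ge1$. The right side of Eq.~(\ref{hold}) with $p=4$ is then at least $c$, however small $\zeta$ is. By Eq.~(\ref{m4}), for every cutoff $\psi$ and every $\zeta>0$,
\begin{equation}\label{atom}
\E\,\psi\langle{\bf 1}\{D_{12}\ge\zeta\}\rangle\le(C/b)\,\E\psi+o(1).
\end{equation}
This gives the first overlap bound. The second is Eq.~(\ref{three}) with $f={\bf 1}\{D_{12}<\zeta\}$.

Now fix $\eta>0$. Take a cutoff which vanishes when $\Delta(b)\le\eta$ and equals one when $\Delta(b)\ge2\eta$ and $\cE_0\le C_0N$. A matching $M^2$ is determined by $M^1$ and $M^2\setminus M^1$. The number of low matchings within distance $\zeta$ of any given one is thus at most $e^{\zeta AN}\sum_{k\le\zeta N}Z_k(\zeta)$. For small $\zeta$ this is whp at most $e^{\eta N/2}$, by Eq.~(\ref{first}). Each matching has Gibbs probability at most $e^{-N\Delta(b)}$, so $\E\,\psi\langle{\bf 1}\{D_{12}<\zeta\}\rangle\to0$.

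For $b\ge2C$ this is compatible with Eq.~(\ref{atom}) only if $\E\psi\to0$. Hence $\Delta(b)\to0$ in probability, and Eq.~(\ref{sd}) gives $s_N(b)\to0$ for $b\ge4C$. \done

\noindent{\em Proof of Theorem \ref{t2}(a).} Let $\psi$ depend on $\cE_0/N$ and $\Delta(b)$. Since $\langle x_v^2\rangle\le2\langle|u_v|^2\rangle$, Eq.~(\ref{m2}) with $\chi$ increasing to one gives $\E\,\psi\langle\cE\rangle_a/N\ge(d/2a)\E\psi-o(1)$ for each $a\in[b,1]$. Now $N\Delta(b)\ge\int_b^1(\langle\cE\rangle_a-\cE_0)\,da$, so by Fatou's lemma
\[
\E\,\psi\Delta(b)\ge\big(\tfrac d2\ln\tfrac1b-2C_0\big)\E\psi-o(1).
\]
A cutoff supported where $\Delta(b)\le\frac d2\ln\frac1b-2C_0-1$ must therefore have $\E\psi\to0$. Thus whp $\Delta(b)\ge\frac d2\ln\frac1b-C$. Equation (\ref{first}) gives the corresponding upper bound, and Eq.~(\ref{sd}) gives the entropy.

Finally, whp $Z(b)\ge e^{-CN}b^{-dN/2}$. The matchings with overlap at least $q$ with any given one have total weight at most $\sum_{k\le(1-q)N}Z_k(b)\le e^{CN}b^{-d(1-q)N/2}$. The ratio tends to zero when $q\ln\frac1b$ exceeds a large constant. \done

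\subsection{Link disorder}

\noindent{\em Proof of Theorem \ref{t4}.} For exponential costs of mean one, the expected minimum is $O(N^{2-m})$ \cite{fknp}. In our units $\E\cE_0\le CN$. Also $\E Z(1)\le1$ and $\langle\cE\rangle\le\ln Z(1)+2\cE_0$ for $b\ge2$, so $\E\langle\cE\rangle\le CN$.

The Gibbs probability $p_e$ of a match satisfies $\partial p_e/\partial\ell_e=-bp_e(1-p_e)$. Integration by parts gives, for $j=1,2$,
\[
b\,\E\Big\langle\sum_{e\in M^1\setminus M^2}\ell_e^j\Big\rangle
=\E\sum_e\big(j\ell_e^{j-1}-N^{1-m}\ell_e^j\big)p_e .
\]
The right side is $N-o(N)$ for $j=1$ and at most $CN$ for $j=2$. Cauchy--Schwarz yields $\liminf\E\langle D_{12}\rangle\ge c/b$.

Consider pairs of families of $k$ disjoint matches which cover the same points, have no match in common, and have $\sum\ell_e^2\le xN$ in total. By the volume formula for a ball in $\R^{2k}$, their expected number is at most
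\[
N^{mk}k!^{m-2}\,N^{-2k(m-1)}\,(\pi xN)^k/k!\le(\pi x)^k .
\]
Summing over $k\ge2$ and applying Markov's inequality to the case $j=2$, we get $\Pb(M^1\ne M^2)\le Cx^2+C/bx$ for $\pi x\le1/2$. Take $x=b^{-1/3}/2\pi$. \done

\section{Zero temperature results}\label{zero}

We now construct a perfect matching with $\cE=O(N)$. A nearly perfect matching covers all but a small fraction of the points, and the rest are cut into bounded {\em packets} with sum close to zero. Each packet, together with a few spare matches, is rewritten as several matches and two zero-sum sets. Each of these two sets looks random, although the pair does not, as in the self-correction of \cite{blr}. They are handed to two separate {\em absorbers}, which can take in a typical zero-sum set.

Until the last step, $t$ is a deterministic vector with $|t|\le N^{-0.45}$, and all points are translated by $-t/m$. This vanishing translation affects none of the limits below, and the estimates are uniform in $t$. The {\em error} of a match is now $|\sigma(e)|$. The construction has a small parameter $\delta$ and a large parameter $K$. The constants $c,C$ do not depend on them, but those in $O(\cdot)$ may.

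A set is {\em balanced of size $n$} if it has $n$ points in each class. A {\em block} is such a set of independent uniform points. We put $\cD'=\frac34\cD$ and $\Sigma=\{x\in(\R^d)^m:\sum_ax_a=0\}$. Since $\ep^d\le N^{-2}$, a first moment bound shows that whp
\begin{equation}\label{sep}
\mbox{no ball of radius $\ep N^{1/4d}$ contains three of the points.}
\end{equation}

We use two published results.
\begin{itemize}
\item {\em Kahn's form of Pippenger's theorem} \cite{kahn}. For each $\zeta>0$ there is a $\gamma>0$ with the following property. Suppose an $m$-uniform hypergraph has nonnegative edge weights with sum at most $1$ at each vertex and at most $\gamma$ at each pair of vertices. Then it has a matching of size at least $1-\zeta$ times the total weight.
\item {\em The Steinitz lemma} \cite{steinitz}. Vectors of norm at most $1$ in $\R^d$ with sum zero can be ordered so that every partial sum has norm at most $d$.
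\end{itemize}

\subsection{Nearly perfect matchings}

\begin{lemma}\label{coupling}
There is an absolutely continuous probability measure $\Pi$ on $\Sigma$ with marginals uniform on $\cD$ and density at least $c$ on $\Sigma\cap\cD'^m$.
\end{lemma}

\pf For a cube we take the product of one dimensional solutions, so by scaling it suffices to treat the unit ball. Consider the manifold of non-collinear $m$-tuples of unit vectors $(x_a,y_a)\in\R^d\times\R^2$ with sum zero. Give it a smooth, positive, rotation invariant probability measure, and let $\Pi$ be the law of $(x_a)$. The uniform measure on the sphere of $\R^{d+2}$ projects to the uniform measure on the ball of $\R^d$, so the marginals are correct.

The projection to $\Sigma$ is a submersion wherever the $y_a$ are nonzero and not all parallel, because the condition $\sum y_a=0$ can then be maintained by turning them. This holds almost everywhere, so $\Pi$ is absolutely continuous. If all $|x_a|\le3/4$, the lengths $\sqrt{1-|x_a|^2}$ lie in $[0.66,1]$ and are the sides of a nondegenerate planar polygon. Every such $x\in\Sigma$ is thus the image of a point of submersion, and compactness gives the lower bound. \done

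\begin{lemma}\label{nibble}
Let $0\le\Pi'\le\alpha\Pi$ be a measure of mass $\|\Pi'\|$ whose marginal densities $f_a$ are continuous almost everywhere. Let $S$ be a balanced subset of the sample, of size $n$. Suppose that for every class $a$ and every continuous $F\ge0$, the sum of $F$ over the class $a$ points of $S$ is whp at least $N\int Ff_a-o(N)$. Let $S^+$, the {\em companion}, be an independent block of size $\lfloor m\alpha N\rfloor$.

Then for each $\zeta>0$, whp $S\cup S^+$ has a matching with errors $O(\ep)$ which leaves at most $n-N\|\Pi'\|+\zeta N$ points of each class uncovered.
\end{lemma}

\pf Discard points of $S$ in the cells of a slowly refining partition, so that its empirical measures, normalized by $N$, converge to the $f_a$. Split class $a$ of $S^+$ at random into $m-1$ parts of intensity $Nf_a$ and a remainder. The remainders have the marginals of $m\alpha\Pi-(m-1)\Pi'\ge0$. Match each class of $S$ using one part from every other class, and match the remainders among themselves.

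These $m+1$ problems have the same form. There is an absolutely continuous measure $\Lambda$ on $\Sigma$ with bounded, almost everywhere continuous marginals, again denoted $f_a$. After conditioning, one class is deterministic, obeys (\ref{sep}) and has the correct limiting density. The other classes are independent samples.

Choose a bounded continuous $g\ge0$ such that $g\prod f_a$ is within $\zeta$ of the density of $\Lambda$ in $L^1(\Sigma)$. With $B_{L\ep}$ the ball of radius $L\ep$, give each match the weight
\[
x_e=N^{1-m}g(e)\,{\bf 1}\{\sigma(e)\in B_{L\ep}\}/{\rm vol}(B_{L\ep})\le C_gL^{-d}.
\]
The mean weight at a class $a$ point with position $z$ converges boundedly to $l_a(z)$, the integral of $g\prod_{a'\ne a}f_{a'}$ over $\{x\in\Sigma:x_a=z\}$. For the deterministic class the convergence is uniform and $l_a$ is continuous. By the choice of $g$, $\int|l_a-1|f_a\le\zeta$.

Given $e$, consider the matches $e'$ sharing at least two points with it. There are $O(N^{m-2})$ of them. Those with a random point outside $e$ have expected total weight $O(1/N)$. The others agree with $e$ outside the deterministic class, and by (\ref{sep}) at most two of them have nonzero weight. It follows that the weight at a point has variance at most $C_gL^{-d}+o(1)$. It also follows that the matches containing a pair of weight above $\gamma$ have expected total weight at most $(C_gL^{-d}+o(1))N/\gamma$.

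Delete those matches, and reduce the weights at points where the sum exceeds one. For large $L$ the expected remaining weight is at least $(\|\Lambda\|-C\zeta)N$. Kahn's theorem gives a bound of the same form for the expected size of a maximum matching with errors at most $L\ep$. Moving one point changes this size by at most one, so it is concentrated. Rescaling $\zeta$ finishes the proof. \done

\subsection{Absorbers}\label{secabs}

Let $s>1$ with $s\equiv1$ modulo $m-2$. Two values of $s$, depending only on $m$ and $\cD$, will be used. We define a hypertree $G$ whose edges are positive or negative matches. Start from one positive match. At each step take a class 1 leaf created in the previous step, attach a negative match to it, and attach a positive match to each of the $m-1$ new vertices. A step adds $m-2$ leaves to each class, and we stop when there are $s$ per class.

The positive matches partition all the vertices of $G$. The negative matches partition the set $F$ of vertices which are not leaves. Let $G'$ be $G$ with a further pendant match at each leaf. Then $G$, $G'$ and $G'-F$ all have perfect matchings, while $G-F$ is the set of leaves.

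Let $\Omega_s$ be the space of balanced zero-sum tuples of size $s$ in the ball $B_h$, with its uniform probability measure. When all errors vanish, a vertex of $F$ is at plus or minus the sum of the leaves below it. Given $T\in\Omega_s$, group it into $m$-tuples, order these by the Steinitz lemma, and assign them to the leaves step by step. All vertices then lie in $B_{Ch}$, with $C$ independent of $s$. We fix $h$ so small that this ball lies in the interior of $\cD'$.

Call a match an {\em edge} if its points lie in $\cD'$ and its error is at most $K\ep$. A copy of $G$ made of edges is parametrized linearly by the sums of its edges and all leaves but one. Take a copy with Lebesgue-uniform positions, and move the remaining leaf, by at most $CK\ep$, to make the sum of the leaves zero. By the preceding paragraph,
\begin{equation}\label{dom}
\mbox{the law of this leaf set is at least $c$ times the uniform law on $\Omega_s$, up to relabelling.}
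\end{equation}

Let $Y$ be a block of size $n=\lfloor\alpha N\rfloor$, where $\alpha$ is a small constant. A connected hypergraph with $e$ edges has at most $CnK^{de}$ copies in $Y$ in expectation. To see this, add its edges in a connected order: the first contributes $CnK^d$, and each later one has at most $m-1$ new points and contributes at most $CK^d$. Disjoint copies are independent, so all such counts have variance $O(n)$, also with bounded weights. For $K$ large in terms of $\delta$, the following event ${\cal G}$ therefore holds whp.
\begin{enumerate}
\item[(i)] The numbers of copies of $G$ and $G'$ are asymptotic to their means, which are of order $nK^{de}$. The empirical laws of their positions approach the uniform laws on error-free copies in $\cD'$.
\item[(ii)] Any $xn$ points meet at most a fraction $C\sqrt x$ of the copies of either.
\item[(iii)] All but $\delta n$ of the points in $\cD'$ lie in at least $cK^d$ otherwise disjoint edges.
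\end{enumerate}
For (ii), count intersecting pairs of copies and apply Cauchy--Schwarz. For (iii), the degree of a point of $\cD'$ has mean at least $cK^d$ and variance at most $CK^d$, and two of its edges meet again with probability $o(1)$. The number of exceptional points is concentrated by the Efron--Stein inequality.

Put $r=\lfloor\delta n\rfloor$ and $Y_r=Y$. For $i=r,\dots,1$, choose uniformly a pair $(g_i,g_i')$ of disjoint copies of $G,G'$ in $Y_i$, and set $Y_{i-1}=Y_i-g_i-g_i'$.

This process can be run by drawing independent uniform pairs from $Y$ and discarding unsuitable ones. By (ii), whp $(1+C\sqrt\delta)r$ draws suffice. By (i), Lemma \ref{nibble} applies to $S=Y_0$ with $\Pi'=\alpha\Pi-(1+C\sqrt\delta)\alpha\delta\nu$. Here $\nu$ is the sum of the limiting laws of the matches in the perfect matchings of $G$ and $G'$. Each of these laws is a projection of the uniform measure on a convex body, so it and its marginals have bounded, almost everywhere continuous densities. By Lemma \ref{coupling}, $\Pi'\ge0$ for small $\delta$. Thus $Y_0$ and its companion can be matched with errors at most $K'\ep$, apart from a {\em leftover} of size at most $C\delta^{3/2}N$. We take the constant $K'$ larger than $CK$.

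Points added later will be called {\em inserted}. A set is {\em solvable} if it has a perfect matching in which each match with $j$ inserted points has error at most $(1+j)K'\ep$. Given $\eta>0$, a set $X$ is {\em receptive} if $X+T$, with $T$ inserted, is solvable for all $T\in\Omega_s$ outside a set of measure at most $\eta$.

\begin{lemma}\label{absorb}
Given $\eta$, let $\delta$ be small enough and then $K$ and $N$ large enough. Let $\omega$ be independent of $Y$ and its peeling. Let $I$ be a fixed set of labels in $Y$, and let $V_1,\dots,V_r$ be point sets determined by $\omega$ and the positions of $I$.

Suppose ${\cal H}\subset{\cal G}$ is an event of probability at least $\exp(-\delta^{1/4}r)$ on which $I\subset Y_0$ and every $Y_{i-1}-I+V_i$ is solvable. Then
\[
\frac1r\sum_{i=1}^r\Pb\big(Y_i-I+V_i\mbox{ is not receptive}\,\big|\,{\cal H}\big)\le\frac14 .
\]
\end{lemma}

\pf We work under $\Pb'=\Pb(\cdot\,|{\cal H})$ and average all probabilities over $i$. Call a copy of $G$ or $G'$ in $Y_i$ {\em removable} if its set $F$ avoids $I$ and $Y_i-I-F+V_i$ is solvable. The copy $g_i'$ is always removable, since what remains is the union of $Y_{i-1}-I+V_i$, of $g_i$, and of the pendant matches.

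First reveal $\omega$ and $Y$, and then the pairs in the order $i=r,\dots,1$. The relative entropy of $\Pb'$ with respect to $\Pb$ is at most $\delta^{1/4}r$. By the chain rule and Pinsker's inequality, the conditional law of $(g_i,g_i')$ is on average within $\delta^{1/8}$ in total variation of the uniform law. Hence a uniform copy of $G'$ in $Y_i$ is removable with probability at least $1-C\delta^{1/8}$.

By (ii) and (iii), all but a fraction $C\sqrt\delta$ of the copies of $G$ have at least $cK^{dms}$ extensions to $G'$ in $Y$. By (ii) again, all but a fraction $C\sqrt\delta$ keep half of these extensions in $Y_i$. The average number of extensions is at most $CK^{dms}$, and removability depends only on $F$. So a uniform copy of $G$ in $Y_i$ is removable with probability at least $1-C\delta^{1/8}$. The same is then true of $g_i$, which means that
\begin{equation}\label{key}
Y_{i-1}-I+V_i+g_i'+(\mbox{leaves of }g_i)\quad\mbox{is solvable.}
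\end{equation}

Now reverse the order. Define a reference law $\mathbb Q$ in which $\omega$ is unchanged, the labels of the copies are uniformly random, $Y_0$ is a block, and all copies have independent Lebesgue-uniform positions. Let $n_i$ be the number of disjoint pairs of copies in $Y_i$, and let $\bar n_i$ be its mean for a block of the same size. Directly from the definitions, $d\Pb/d\mathbb Q=\prod_i\bar n_i/n_i$. On ${\cal G}$ each factor is at most $1+C\sqrt\delta$. The relative entropy of $\Pb'$ with respect to $\mathbb Q$ is therefore at most $C\delta^{1/4}r$.

Apply the chain rule and Pinsker's inequality again. Given $\omega$, the labels, $Y_{i-1}$ and $g_i'$, the positions of $g_i$ are on average within $C\delta^{1/8}$ of their reference law. These data determine $V_i$. Thus (\ref{key}) still holds with probability at least $1-C\delta^{1/8}$ when the leaves of $g_i$ are replaced by those of a fresh independent copy.

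Add back $g_i$, which has a perfect matching. Move one fresh leaf to make the sum zero, and declare the fresh leaves inserted. By (\ref{dom}), $Y_i-I+V_i+T$ is solvable for uniform $T\in\Omega_s$ with probability at least $1-C\delta^{1/8}$. Markov's inequality completes the proof once $C\delta^{1/8}\le\eta/4$. \done

\subsection{Packets}\label{secpack}

\begin{lemma}\label{sums}
For each $R>0$ and each sufficiently large integer $J$ there is a $\theta>0$ such that whp a block of size $n$, with $\lfloor N^{0.9}\rfloor\le n\le N$, has the following property. Given any $|z|\le R$, any $\theta n$ forbidden points and any matching, there is a balanced set $U$ of size $J$ with $|\sigma(U)-z|\le\ep$ which has no forbidden point and no two points in the same match.
\end{lemma}

\pf The Fourier transform of ${\bf 1}_\cD$ is at most $C/(1+|\xi|)$ in modulus. By Hoeffding's inequality on a fine net, whp the empirical characteristic function of each class is within $n^{-1/3}$ of its mean for all $|\xi|\le\ep^{-2}$. Draw $l$ points with replacement from prescribed classes, and convolve the law of their sum with a smooth bump of radius $\ep$. For a large fixed $l$, Fourier inversion shows that the resulting density converges uniformly to the $l$-fold convolution of ${\bf 1}_\cD$.

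For $l=mJ$ the limit is bounded below on $B_R$. For $l=mJ-1$ and $l=mJ-2$ it is bounded above. The upper bounds show that tuples with a forbidden point contribute at most $C_J\theta$ to the density at $z$, and that tuples with two points equal or in one match contribute $O(1/n)$. For small $\theta$ an admissible tuple remains. \done

Put $k_0=\lfloor\delta^{4/3}N\rfloor$. Suppose that $Q$ is a balanced set of size at most $k_0$ with $|\sigma(Q)|=O(N\ep)$. Suppose also that we have a {\em buffer}: a block of size at least $N/4$, nearly perfectly matched by Lemma \ref{nibble} with $S$ empty, whose matches are disjoint from $Q$.

Add buffer matches to $Q$ until its size is $k_0$, and group it into $m$-tuples $Q_1,\dots,Q_{k_0}$. By the Steinitz lemma we can order these so that
\[
z_i=-\sum_{l\le i}\big(\sigma(Q_l)-\sigma(Q)/k_0\big)
\]
satisfies $|z_i|\le C$. Take $J$ divisible by $m-2$. For small $\delta$, Lemma \ref{sums} gives successive sets $U_i$ with $|\sigma(U_i)-z_i|\le\ep$, all of whose points lie in distinct unused buffer matches. Let $U_i'$ consist of the other points of those matches.

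With cyclic indices, the sets $Q_i\cup U_i\cup U'_{i-1}$ are the {\em packets}. They partition $Q$ together with the broken matches. Each has sum $O(\ep)$ and is balanced of size $p=1+mJ\equiv1$ modulo $m-2$, where $p$ depends only on $m$ and $\cD$.

\subsection{Reservoirs and decompositions}\label{secres}

Put $\rho=\delta^{1/d}\ep$. In a block of size $n\le N$, mark the matches in $\cD'^m$ with error at most $\rho$. The marked matches which meet no other marked match form a {\em reservoir}. Let $w=n^m\rho^d$, and let $\mu$ be the uniform probability measure on the possible positions of a marked match. A reservoir has three properties.
\begin{enumerate}
\item[(R1)] Its $k$-th factorial moment measure is at most $(Cw\mu)^{\otimes k}$, because disjoint matches are independent.
\item[(R2)] Its intensity is at least $cw\mu$, because a marked match meets at most $C\delta$ others in conditional expectation.
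\item[(R3)] Resampling one point changes a number of its matches with bounded second moment. Indeed this number is at most $m+1$ times the number of marked matches at the old and new positions.
\end{enumerate}

Put $\rho'=(\tau w^{1-m})^{1/d}$, with $\tau$ a small constant. Given a target $z$ and a class $a$, a {\em cover} consists of matches $e_{a'}$, one for each $a'\ne a$, taken from $m-1$ independent reservoirs. The class $a'$ point $y_{a'}$ of $e_{a'}$ is its {\em head}, and its other points form its {\em tail}. We require that $|z+\sum y_{a'}|\le\rho'$ and that every tail point be within $h'$ of $z/(m-1)^2$. The heads are then near $-z/(m-1)$, which is in the interior of $\cD'$ for $z\in1.1\,\cD$. For such $z$ the $\mu^{\otimes(m-1)}$ measure of covers lies between $c\rho'^d$ and $C\rho'^d$.

A {\em decomposition} of a packet $P$ is built as follows. Every match in the scheme is taken from its own independent reservoir.
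\begin{enumerate}
\item Cover each point of $P$, using its position and class. The point and the heads form a new match. Cover all the tail points in the same way, and continue for $l$ generations.
\item For each cover of the last generation, of class $a$ say, put the tail of $e_{a+1}$ (index modulo $m$) into $T_1$ and the other tails into $T_2$. Then move $m-2$ points of class 1, and $m-3$ points of every other class, from $T_2$ to $T_1$, taking them from distinct covers. Every cover of the last generation still contributes to both sets.
\item Cover the target $\sigma(T_1)$ with $a=1$. Put the heads into $T_1$ and the tails into $T_2$.
\end{enumerate}
With $p'=p(m-1)^{2l-2}$, the sets $T_1,T_2$ are balanced of sizes
\[
s_1=(m-1)p'+m-2,\qquad s_2=(m-1)(m-2)p'+1 .
\]
Both are congruent to 1 modulo $m-2$. A descendant of $v$ in the last generation is close to $r_v/(m-1)^{2l}$, and the tails first put into $T_1$ have sum close to $\sigma(P)/(m-1)$. We can therefore fix $l$ large and then $h'$ small, in terms of $m$ and $\cD$, so that $T_1,T_2\subset B_{h/2}$.

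Both sets have sum $O(\rho'+\ep)$. Let $T_i^\circ\in\Omega_{s_i}$ be $T_i$ with one point moved to make the sum zero. A decomposition thus partitions $P$ and some reservoir matches into $T_1$, $T_2$ and matches of error at most $\rho'$.

\begin{lemma}\label{dec}
Suppose that $w\ge N/(\ln N)^C$.

{\rm(a)} Give each reservoir match the measure $w\mu$. For $i=1,2$ and any set $B\subset\Omega_{s_i}$ of measure $x$, the decompositions of $P$ with $T_i^\circ\in B$ have measure at most $Cx$.

{\rm(b)} Take $k\le w$ packets which obey (\ref{sep}) and are independent of the reservoirs. Let $X$ be the largest number of them having pairwise disjoint decompositions. Then $\E X\ge2c_1k$ for a constant $c_1>0$ depending only on $m$ and $\cD$, and ${\rm Var}\,X=O(N)$.
\end{lemma}

\pf (a) Consider the sums of the reservoir matches, the sums $z+\sum y_{a'}$ of the covers, and all points but one of $T_i$. We claim that these affine functions of the positions can be given arbitrary values simultaneously.

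The prescribed sums determine $\sigma(T_1)$ and $\sigma(T_2)$, and hence the missing point of $T_i$. In step 1, use each head to fix the sum of its match. Each cover then prescribes only the total of its tail points. These conditions can be met generation by generation, using in the last generation a tail point outside $T_i$. In step 3, either the heads or the tails are prescribed, and we use the others to fix the sums of the matches. The sum of this last cover is $\sigma(T_1)$. It has the required value because $\sigma(T_i)$ and $\sigma(T_1)+\sigma(T_2)$ do. This proves the claim.

All positions are bounded. A linear change of variables therefore bounds the measure by $Cx$ times one factor $w^{m-1}\rho'^d=\tau$ for each cover. The same argument gives a bounded density for every target after the first generation.

(b) We build the decompositions in parallel, one cover at a time, each time with fresh reservoirs. Suppose $k'\le w$ partial decompositions have targets more than $2\rho'$ apart. By (R2) the expected number of covers of these targets is at least $c\tau k'$.

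Two covers conflict if they share a target or a match. Two distinct covers cannot share all their matches, since the targets are separated. By (R1) and the bounded density of a head, the expected number of conflicting pairs is at most
\[
C\tau k'\,(w^{m-1}+k'w^{m-2})\rho'^d\le C\tau^2k' .
\]
Fix $\tau$ small and delete one cover from each conflicting pair. In expectation at least $ck'$ covers remain.

It remains to ensure separation. In the first generation, (\ref{sep}) lets us keep half of the targets. Later, by (R1) and the bounded density of the targets, the expected number of pairs of disjoint partial decompositions with targets within $2\rho'$ is at most $Ck^2\rho'^d=o(k)$. There are boundedly many covers in the scheme, so $\E X\ge2c_1k$. The variance bound follows from (R3) and the Efron--Stein inequality. \done

\subsection{Completing the matching}

\noindent{\em Preparation.} Divide the sample by labels into a spare block $R$ of size $\lfloor N^{0.9}\rfloor$ and two halves ${\cal A},{\cal B}$. Each half contains:
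\begin{itemize}
\item two absorber blocks with their companions, for $s=s_1$ and $s=s_2$;
\item for each round $j\le\ln^2N$ and each match in the decomposition scheme, a reservoir block of size $\lfloor\alpha N/j^2\rfloor$, together with one common companion for all these blocks;
\item a buffer, made of the remaining points.
\end{itemize}
We fix $\alpha$ so that the buffers have size at least $N/4$. In round $j$ the parameter $w$ is $w_j\sim\delta\alpha^mN/j^{2m}$, and $\rho'=O(j^C\ep)$.

By the variance bound of Sec.~\ref{secabs}, the empirical measure of the marked matches of a half, normalized by $N$, converges to a multiple of the uniform law on $\Sigma\cap\cD'^m$, of mass at most $C\delta$. Whp at most $C\delta^2N$ of these matches meet another one. Lemma \ref{nibble} therefore matches the common companion and the points of the reservoir blocks outside the reservoirs, with a leftover of size at most $C\delta^2N$. The buffer is matched with the same accuracy. Including the absorbers, the total leftover of a half has size at most $C\delta^{3/2}N\le k_0/2$.

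Whp $|\sigma({\cal A})|\le N^{0.6}$. Applying Lemma \ref{sums} $\lceil N^{0.6}\rceil$ times gives a balanced set $R_{\cal A}\subset R$ with $|\sigma({\cal A})+\sigma(R_{\cal A})|\le N\ep$. Let $Q$ be the leftover of ${\cal A}$ together with $R_{\cal A}$. The rest of ${\cal A}$ is partitioned into matches of error $O(\ep)$, so $|\sigma(Q)|=O(N\ep)$. We form $k_0$ packets as in Sec.~\ref{secpack}, and remove them using the absorbers of ${\cal A}$ and the reservoirs of ${\cal B}$.

\medskip\noindent{\em The rounds.} Keep a clock $i$, initially 1. The state of an absorber is $Y_i-I+V$. Here $I$ is its leftover in $Y_0$, and $V$ consists of the matched companion points and all points inserted so far.

Suppose $k$ packets remain at round $j$. If possible, select by a fixed rule $k'=\lceil c_1k\rceil$ of them with disjoint decompositions, and test these in order of packet index. To make a test, first advance the clock until both absorbers are receptive. If the clock passes $r$, the procedure stops and fails. Otherwise, if the first absorber remains solvable with $T_1^\circ$ and the second with $T_2^\circ$, insert these sets, adopt the decomposition and remove the packet. If not, reject the decomposition and change nothing. The absorbers are solvable throughout, since advancing the clock adds copies of $G$ and $G'$.

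The reservoirs of round $j$ are independent of the absorbers, the packets and the earlier rounds. At each test, the rejected sets in $\Omega_{s_1}$ and $\Omega_{s_2}$ have measure at most $\eta$, and they depend on the current reservoirs only through the decompositions already tested. We use (R1) and Lemma \ref{dec}(a), integrating from the last decomposition to the first. The expected number of families of $k'$ disjoint decompositions which would suffer at least $k'/2$ rejections is at most
\[
2^k\,2^{k'}C^{k'}\eta^{k'/2}\le(c_1/2)^{k'},
\]
if $\eta$ is a small enough constant. This fixes $\eta$, independently of $\delta$. We then choose $\delta$, $K$ and $K'$, in that order.

Since $X\le k$, Lemma \ref{dec}(b) gives $\Pb(X\ge c_1k)\ge c_1$. Thus, provided $k\le w_j$, with conditional probability at least $c_1/2$ the round either removes a fraction $c_1/2$ of the packets or exhausts the clock. For $k\ge N^{2/3}$ this probability is $1-O(N^{-1/3})$, by Chebyshev's inequality. So whp, as long as the clock lasts, the number of packets at round $j$ satisfies
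\begin{equation}\label{decay}
k_j\le\max\{(1-c_1/2)^{j-1}k_0,\ N^{2/3}\}.
\end{equation}
For small $\delta$ this keeps $k_j\le w_j$. Whp there are at most $4k_0$ tests, and either the clock runs out or no packet survives the $\ln^2N$ rounds.

\medskip\noindent{\em The clock does not run out.} Define a {\em history} to consist of the labels of $Q$, the outcomes of at most $4k_0$ tests, and the clock times of the insertions. There are at most $\exp(C\delta^{4/3}\ln(1/\delta)N)$ histories. Let ${\cal H}$ be the event that the preparation succeeds, a given history occurs, and the clock runs out.

For either absorber, let $\omega$ be all the randomness outside its block $Y$ and its peeling, and let $V_i$ be the value of $V$ when the clock reaches $i$. Once the history is fixed, the packets and the selected decompositions are functions of $\omega$ and the positions of $I$. Hence so is $V_i$. On ${\cal H}$, each $Y_{i-1}-I+V_i$ is solvable.

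If $\Pb({\cal H})\ge\exp(-\delta^{1/4}r)$, Lemma \ref{absorb} shows that, given ${\cal H}$, the expected number of $i$ for which some $Y_i-I+V_i$ is not receptive is at most $r/2$. But on ${\cal H}$ this happens at every time without an insertion, and there are at least $r-k_0>r/2$ such times. Therefore $\Pb({\cal H})<\exp(-\delta^{1/4}r)$. Since $\delta^{1/4}r\sim\alpha\delta^{5/4}N$, the sum over histories tends to zero for small $\delta$.

\medskip\noindent{\em The energy.} Advance the clock to $r$, take perfect matchings of the two absorbers, and restore the moved point of each inserted set. All matches have error $O(\ep)$, apart from $O(k_j)$ errors or displacements of size $O(j^C\ep)$ arising in round $j$. By Eq.~(\ref{decay}), the sum of squared errors is $O(N\ep^2)$.

Carry out the same construction for ${\cal B}$, using the reservoirs of ${\cal A}$ and the spare points $R-R_{\cal A}$. In this second construction we compute $R_{\cal A}$ from $-\sigma({\cal B})-\sigma(R)$ in place of $\sigma({\cal A})$. When $t$ takes its true value the total sum is zero, so the two definitions agree. The two constructions and the unused reservoir matches then form a perfect matching of the whole sample with $\cE\le C_0N$.

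\medskip\noindent{\em The true value of $t$.} For deterministic $t$, the failure event of the construction for ${\cal A}$ has probability $o(1)$, uniformly in $t$, and it does not involve the buffer of ${\cal B}$. A sum of at least $N/4$ independent uniform points has density at most $CN^{-d/2}$. Given everything except that buffer, the true $t$ therefore has density at most $CN^{d/2}$.

Integrating over $|t|\le L/\sqrt N$, and using Chebyshev's inequality outside this ball, we find that the failure probability at the true $t$ is at most $CL^do(1)+C/L^2$. The same holds for ${\cal B}$. As $L$ is arbitrary and $C_0$ does not depend on it, Theorem \ref{t1} is proved. \done

\section{Conclusions}

Maximal quadratic matching of $m\ge3$ sets of uniform points in a ball or cube has a glass phase in every dimension. It appears at temperatures of order $N^{-2(m-1)/d}$, where each point has only a bounded number of nearly optimal matches, as in the link model. For $d\le2(m-2)$ the glass is frozen, which is the behaviour predicted in \cite{mmr} for independent costs.

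Several questions remain open. We have not determined the limit of $\cE_0/N$, nor shown that there is a single critical temperature. For $d>2(m-2)$ we prove replica symmetry breaking but not the vanishing of the entropy, because Eq.~(\ref{m4}) controls only a fourth moment. Our results also do not cover the minimal Euclidean problem. Finally, it would be interesting to know whether the limiting free energy equals that of the link model with the same law of small costs.

\end{document}
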